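\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}

\title{A one-layer proof of the Pintore--Despr\'es Lipschitz bounds\\ for deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pintore and Despr\'es introduced an upper bound $K_4$ for the Lipschitz constant of a deep neural network, and proved that it improves on the Combettes--Pesquet bound in the $l^1$ and $l^\infty$ norms. Their proof expands the gradient into exponentially many matrix products. We give a proof without this expansion: an identity for the maximum of two numbers removes one layer, and a one-line induction concludes. The same induction covers both of their treatments of max-pooling. It also produces a bound which is never larger than $K_4$ and costs quadratically many matrix products, and it shows that $K_4$ is exact at every depth for their benchmark approximating $x^2$.
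\end{abstract}

\section{Introduction}

A small change in the input of a deep neural network can cause a large change in its output, and an upper bound on the Lipschitz constant is the most direct guarantee against this instability. The product $K_\star$ of the norms of the weight matrices, used by Szegedy et al.\ \cite{Sz}, is such a bound, but it ignores all cancellations between layers. Combettes and Pesquet \cite{CP} obtained a better bound $K_1$. For the $l^1$ and $l^\infty$ norms, Pintore and Despr\'es \cite{PD} defined two more bounds, $K_3$ and $K_4$. Their main theorem is $K\le K_4\le K_1$, where $K$ is the worst case over all activation slopes. With the accompanying comparisons, it reads
\begin{equation}\label{eq:main}
L\le K\le K_4\le\min(K_1,K_3)\le\max(K_1,K_3)\le K_\star ,
\end{equation}
where $L$ is the Lipschitz constant. The original proof is the only one that we know, and the purpose of this note is to simplify it. Our results are the following.
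\begin{itemize}
\item We prove \eqref{eq:main} in full. The central inequality $K\le K_4$ is reduced to the fact that a sum of real numbers, taken with weights in $[0,1]$, lies between the sum of the negative ones and the sum of the positive ones.
\item The induction gives an intermediate bound $K\le K_5\le K_4$. For $\ell$ hidden layers, $K_5$ needs $\ell(\ell+1)$ matrix products, while $K_4$ is a sum of $2^\ell$ terms.
\item One statement covers the explicit and the implicit bounds of \cite{PD} for convolutional networks.
\item The equality $L=K_4$, observed numerically in \cite{PD} for an approximation of $x^2$, is proved for all $\ell$.
\end{itemize}

Section \ref{sec:fc} deals with fully-connected networks. Earlier work is recalled in Section \ref{sec:prev}, and the whole proof of \eqref{eq:main} is in Section \ref{sec:proof}. The remaining sections are not needed for that proof: Section \ref{sec:cnn} treats convolutional networks, Section \ref{sec:x2} treats the benchmark, and Section \ref{sec:end} concludes.

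\smallskip
\noindent{\bf Notation.} For a matrix $A$, we write $|A|$ for the matrix with entries $|A_{ij}|$. Inequalities between matrices are entrywise, so they may be multiplied by nonnegative matrices. The triangle inequality gives $|AB|\le|A|\,|B|$. We fix either the $l^1$ or the $l^\infty$ norm. The induced norm $\|A\|$ is then the largest column sum, or the largest row sum, of $|A|$. Hence
\begin{equation}\label{eq:norm}
\big\|\,|A|\,\big\|=\|A\|,\qquad\text{and}\qquad |A|\le B\ \Longrightarrow\ \|A\|\le\|B\|.
\end{equation}

\section{Fully-connected feed-forward neural networks}\label{sec:fc}

Consider the network
\[
f=f_\ell\circ S_\ell\circ f_{\ell-1}\circ\dots\circ S_1\circ f_0,\qquad f_r(x)=W_rx+b_r,\qquad W_r\in\R^{a_{r+1}\times a_r}.
\]
The activations $S_r$ act componentwise, are Lipschitz, and satisfy $0\le S_r'\le1$ almost everywhere. Let $L$ be the Lipschitz constant of $f$, equivalently the essential supremum of $\|\nabla f\|$. We call \emph{slope matrix} any product
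\[
J=W_\ell D_\ell W_{\ell-1}\cdots D_1W_0
\]
in which the $D_r$ are diagonal with entries in $[0,1]$, and we set $K=\max_J\|J\|$.

The inequality $L\le K$ is standard (see \cite[Section 5]{CP}). Indeed, the difference quotients of $S_r$ lie in $[0,1]$, so for any $x,y$ there is a slope matrix $J$ with $f(x)-f(y)=J(x-y)$.

\subsection{Previous works}\label{sec:prev}

For $s<t$, put $W_{(t,s)}=W_{t-1}\cdots W_s$. A set $E=\{r_1<\dots<r_n\}\subseteq\{1,\dots,\ell\}$ cuts the product $W_\ell\cdots W_0$ into $n+1$ pieces, and we put
\begin{equation}\label{eq:PN}
\begin{aligned}
P_E&=|W_{(\ell+1,r_n)}|\cdots|W_{(r_2,r_1)}|\,|W_{(r_1,0)}|,\\
N_E&=\|W_{(\ell+1,r_n)}\|\cdots\|W_{(r_2,r_1)}\|\,\|W_{(r_1,0)}\|.
\end{aligned}
\end{equation}
For $E=\emptyset$ the only piece is $W_{(\ell+1,0)}$.

\begin{definition}[The bounds of \cite{Sz,CP,PD}]\label{def:bounds}
With $F=\{1,\dots,\ell\}$,
\[
K_\star=N_F,\qquad K_1=\frac1{2^\ell}\sum_{E\subseteq F}N_E,\qquad K_3=\|P_F\|,\qquad K_4=\frac1{2^\ell}\sum_{E\subseteq F}\|P_E\|.
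\]
\end{definition}

The proof of $K\le K_4$ in \cite[Section 2]{PD} is elementary, but it handles all layers at once. It substitutes $D_r=\frac12(I+Z_r)$, following \cite{CP}, and expands $J$ into $2^\ell$ words in the $W_r$ and the $Z_r$. A lemma on products of arbitrary length, proved by a multi-index summation, inserts absolute values in each word. A second lemma is then applied repeatedly to eliminate the $Z_r$. In the proof below there is no substitution, no expansion of $J$ and nothing to eliminate. The estimate is made on a sum over one index.

The ingredients have precedents. Separating the positive and negative terms of a partial derivative is the first step of the Fast-Lip algorithm of Weng et al.\ \cite{FL}, and entrywise bounds on the Jacobian are computed recursively in \cite{FL,RJ}. The analogue of Lemma \ref{lem:one} with norms in place of absolute values is the one-layer case of \cite{CP}. It is also the basis of the loop-transformation bounds of \cite{LT,SF}, which are recursive in the depth. These norm estimates lead to bounds of the type $K_1$. Our observation is that the entrywise one-layer estimate, once written in closed form, matches exactly a recursion satisfied by the mean of the matrices $P_E$.

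\subsection{A short proof of the certified bounds}\label{sec:proof}

\begin{lemma}[One layer]\label{lem:one}
Let $D$ be diagonal with entries in $[0,1]$. For all matrices $A,B$ of compatible sizes,
\[
|ADB|\le\tfrac12|AB|+\tfrac12|A|\,|B|.
\]
\end{lemma}

\begin{proof}
Fix $i,j$. Among the numbers $A_{ik}B_{kj}$, let the positive ones add up to $\alpha$ and the negative ones to $-\beta$. Then $(ADB)_{ij}\in[-\beta,\alpha]$, and
\[
\max(\alpha,\beta)=\tfrac12|\alpha-\beta|+\tfrac12(\alpha+\beta)=\tfrac12|AB|_{ij}+\tfrac12\big(|A|\,|B|\big)_{ij}.\qedhere
\]
\end{proof}

Let $M=M(W_\ell,\dots,W_0)=2^{-\ell}\sum_EP_E$ be the mean of the matrices $P_E$. If $\ell\notin E$, the last two weights enter $P_E$ only through their product. If $\ell\in E$, then $P_E$ begins with the factor $|W_\ell|$. So $M(W_0)=|W_0|$ and, for $\ell\ge1$,
\begin{equation}\label{eq:rec}
M(W_\ell,\dots,W_0)=\tfrac12M(W_\ell W_{\ell-1},W_{\ell-2},\dots,W_0)+\tfrac12|W_\ell|\,M(W_{\ell-1},\dots,W_0).
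\end{equation}

\begin{theorem}\label{th:main}
Every slope matrix satisfies $|J|\le M$, and the inequalities \eqref{eq:main} hold.
\end{theorem}

\begin{proof}
We prove $|J|\le M$ by induction on $\ell$, for all choices of weights. For $\ell=0$ it is an equality. For $\ell\ge1$ write $J=W_\ell D_\ell B$. Then $W_\ell B$ and $B$ are slope matrices of the two shorter networks in \eqref{eq:rec}, so Lemma \ref{lem:one} and the induction hypothesis give
\[
|J|\le\tfrac12|W_\ell B|+\tfrac12|W_\ell|\,|B|\le M .
\]
Taking norms, $K\le\|M\|\le K_4$.

The other comparisons hold term by term, as in \cite{PD}. Submultiplicativity and \eqref{eq:norm} give $\|P_E\|\le N_E\le K_\star$. The mean over $E$ is $K_4\le K_1\le K_\star$, and the case $E=F$ is $K_3\le K_\star$. Finally $|W_{(t,s)}|\le|W_{t-1}|\cdots|W_s|$ gives $P_E\le P_F$, whence $K_4\le K_3$.
\end{proof}

This completes the proof of \eqref{eq:main}. We record two by-products.

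\begin{remark}[A sharper bound]\label{rem:K5}
The number $K_5=\|M\|$ satisfies $K\le K_5\le K_4$. This remains true in every $l^p$ norm, since it uses only the implication in \eqref{eq:norm}, which follows from $|Ax|\le B|x|$. The gain can be strict. For
\[
W_1=\begin{bmatrix}1&-1\\1&0\end{bmatrix},\qquad W_0=\begin{bmatrix}1\\1\end{bmatrix},
\]
one has $P_\emptyset=(0,1)^T$ and $P_{\{1\}}=(2,1)^T$, so $K_5=1$ and $K_4=\frac32$ in the $l^\infty$ norm. For a scalar output and the $l^\infty$ norm one has $K_5=K_4$, because the induced norm is additive on nonnegative rows.
\end{remark}

\begin{remark}[Complexity]
Put $M_t=M(W_{t-1},\dots,W_0)$. Sorting the sets $E$ by their largest element $s$ gives
\[
M_t=2^{1-t}|W_{(t,0)}|+\sum_{s=1}^{t-1}2^{s-t}\,|W_{(t,s)}|\,M_s,\qquad 1\le t\le\ell+1 .
\]
This is a matrix version of the scalar recursions in \cite[Proposition 4.3(v)]{CP} and \cite{LT}. It takes $\ell(\ell+1)/2$ matrix products to form all the $W_{(t,s)}$, and as many again to reach $M=M_{\ell+1}$.
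\end{remark}

\section{Convolutional neural networks}\label{sec:cnn}

Convolutions and average-poolings are affine, so only max-pooling needs attention. We write the network as
\[
g=g_\ell\circ h_{\ell-1}\circ\dots\circ h_0 ,
\]
where $g_\ell$ is affine with matrix $W_\ell$. Each block $h_r$ is either an affine map with matrix $W_r$ followed by an activation (possibly the identity), or a max-pooling. This is the setting of the formulas of \cite[Section 3]{PD}. An activation placed after a max-pooling, or a final max-pooling, is brought into it by inserting an identity affine layer.

The slope matrices are now $J=W_\ell Y_{\ell-1}\cdots Y_0$. For a block of the first kind, $Y_r=D_{r+1}W_r$. For a max-pooling, $Y_r$ is a \emph{selection matrix}: its $i$-th row has one entry $1$, located in the $i$-th pooling window, and zeros elsewhere. Again $K=\max_J\|J\|$.

One still has $L\le K$. Indeed, a segment $[u,v]$ splits into finitely many intervals on each of which a given max-pooling $h_r$ acts as one selection matrix. Thus $h_r(u)-h_r(v)=\overline Y(u-v)$, where $\overline Y$ is a convex combination of selection matrices. By multilinearity, $g(x)-g(y)=\overline J(x-y)$, where $\overline J$ is a convex combination of slope matrices. Nothing in this section changes if $K$ is defined using only the selection matrices that occur for some input of the max-pooling.

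\subsection{Explicit and implicit approaches}

For a max-pooling, let $\Pi$ be the matrix whose $i$-th row is the indicator of the $i$-th window. The \emph{implicit} approach of \cite{PD} works with $\Pi$ directly. The \emph{explicit} approach first factors the max-pooling into max-poolings whose windows have two elements. Each factor then counts as a block, so that our $\ell$ is the $\ell'$ of \cite{PD}. For such a factor, let $\Pi^-$ be obtained from $\Pi$ by changing the sign of the second $1$ in each row. We attach three matrices to each block, and to $g_\ell$:
\[
\begin{array}{l|ccc}
 &U_r&V_r&C_r\\ \hline
\text{affine map, with or without activation}&W_r&W_r&I\\
\text{max-pooling, explicit}&\Pi&\Pi^-&I\\
\text{max-pooling, implicit}&\Pi&I&\Pi
\end{array}
\]
In all three cases,
\begin{equation}\label{eq:CV}
C_r|V_r|=|U_r|\qquad\text{and}\qquad\|C_r\|\,\|V_r\|=\|U_r\|.
\end{equation}

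\begin{lemma}[One block]\label{lem:block}
For all matrices $A,B$ of compatible sizes,
\[
|AY_rB|\le\tfrac12|AU_rB|+\tfrac12|A|\,C_r\,|V_rB|.
\]
\end{lemma}

\begin{proof}
For a block of the first kind, this is Lemma \ref{lem:one} applied to $A$ and $W_rB$. For a max-pooling we use the decompositions of \cite{PD}, which both read $Y_r=\frac12(U_r+ZV_r)$ with $|Z|=C_r$. In the explicit case $Z$ is a diagonal matrix of signs, and in the implicit case $Z=2Y_r-\Pi$. The triangle inequality concludes.
\end{proof}

\subsection{CNN bounds}

Put $V_{(t,s)}=V_{t-1}U_{t-2}\cdots U_s$, with $V_{(s+1,s)}=V_s$. In \eqref{eq:PN}, replace each $|W_{(t,s)}|$ by $C_{t-1}|V_{(t,s)}|$ and each $\|W_{(t,s)}\|$ by $\|C_{t-1}\|\,\|V_{(t,s)}\|$. By \eqref{eq:CV}, $P_F=|U_\ell|\cdots|U_0|$ and $N_F=\|U_\ell\|\cdots\|U_0\|$. Definition \ref{def:bounds} now gives the constants $K^{\rm expl}_\star,K^{\rm expl}_1,K^{\rm expl}_3,K^{\rm expl}_4$ of \cite{PD}, or their implicit counterparts, according to the row of the table that is used.\footnote{The prefactor of $K_4^{\rm impl}$ is printed as $2^{-\ell'}$ in \cite{PD}. We read it as $2^{-\ell}$, since the implicit approach adds no layer and the sum has $2^\ell$ terms.} Let $M$ again be the mean of the $P_E$.

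\begin{theorem}
In both approaches, every slope matrix satisfies $|J|\le M$, and the inequalities \eqref{eq:main} hold.
\end{theorem}

\begin{proof}
Let $M_k[A]$ be the matrix $M$ of the network made of the blocks $h_0,\dots,h_{k-1}$ and a last weight $A$. Then $M_0[A]=|A|$, which settles $\ell=0$. For $\ell\ge1$ write $J=W_\ell Y_{\ell-1}B$. By Lemma \ref{lem:block} and induction,
\begin{align*}
|J|&\le\tfrac12|W_\ell U_{\ell-1}B|+\tfrac12|W_\ell|\,C_{\ell-1}\,|V_{\ell-1}B|\\
&\le\tfrac12M_{\ell-1}[W_\ell U_{\ell-1}]+\tfrac12|W_\ell|\,C_{\ell-1}\,M_{\ell-1}[V_{\ell-1}]=M_\ell[W_\ell].
\end{align*}
As in \eqref{eq:rec}, the last equality separates the sets with $\ell\notin E$ from those with $\ell\in E$. Hence $K\le\|M\|\le K_4$.

Next, \eqref{eq:CV} gives
\[
C_{t-1}|V_{(t,s)}|\le|U_{t-1}|\cdots|U_s|,\qquad \|C_{t-1}\|\,\|V_{(t,s)}\|\le\|U_{t-1}\|\cdots\|U_s\|.
\]
So $P_E\le P_F$ and $\|P_E\|\le N_E\le N_F$. The remaining inequalities follow by taking the mean over $E$, and by taking $E=F$.
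\end{proof}

\section{Approximation of $x^2$}\label{sec:x2}

The recursion \eqref{eq:rec} allows one of the numerical tests of \cite[Section 4.2]{PD} to be carried out by hand. Let $R$ be the ReLU function, and let $\tau_r$ be the $r$-th iterate of the hat function $\tau(x)=1-R(2x-1)-R(1-2x)$ on $[0,1]$. Yarotsky's approximation of $x^2$ \cite{Ya} is
\[
q_\ell(x)=x-\sum_{r=1}^\ell4^{-r}\tau_r(x).
\]
It is nonnegative, because $\tau_r(x)\le2^rx$. It is therefore computed on $[0,1]$ by a ReLU network whose $r$-th hidden layer receives $(2\tau_{r-1}-1,\ 1-2\tau_{r-1},\ q_{r-1})$. With $v=(2,2,0)$ and $w_r=(4^{-r},4^{-r},1)$, the weights of this network are $(w_\ell,W_{\ell-1},\dots,W_0)$, where
\[
W_0=\begin{bmatrix}2\\-2\\1\end{bmatrix},\qquad W_r=\begin{bmatrix}-v\\v\\w_r\end{bmatrix}\quad(r\ge1).
\]

\begin{proposition}
For this network and every $\ell\ge1$, one has $L=K=K_4=2-2^{-\ell}$.
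\end{proposition}

\begin{proof}
Each row of $M(W_r,\dots,W_0)$ depends on $W_r$ only through the corresponding row, and is unchanged when that row changes sign. So $M(W_r,\dots,W_0)=(m_r,m_r,k_r)^T$, with $m_0=2$ and $k_0=1$, and $K_4=k_\ell$ because the input and the output are scalar. Since $vW_{r-1}=0$ and $w_rW_{r-1}$ is the third row of $W_{r-1}$, formula \eqref{eq:rec} gives
\[
m_r=2m_{r-1},\qquad k_r=\tfrac12k_{r-1}+\tfrac12\left(2\cdot4^{-r}m_{r-1}+k_{r-1}\right).
\]
Thus $m_r=2^{r+1}$, $k_r=k_{r-1}+2^{-r}$ and $K_4=2-2^{-\ell}$. On $[1-2^{-\ell},1]$ one has $\tau_r(x)=2^r(1-x)$ for $1\le r\le\ell$, so $q_\ell$ has slope $2-2^{-\ell}$ there. Hence $L\ge K_4$, and Theorem \ref{th:main} gives equality.
\end{proof}

These values agree with those tabulated in \cite{PD} for $\ell\le6$, except that $1.93875$ is printed there for $\ell=4$ in place of $1.9375$.

\section{Conclusion}\label{sec:end}

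The bound $K_4$ comes from a single entrywise inequality, used once per layer. An activation costs at most the mean of two options, which are to merge the adjacent weights or to separate them by absolute values. Iterating this inequality proves the theorem of Pintore and Despr\'es for fully-connected and convolutional networks. Since the norm is taken only at the end, it also yields the bound $K_5$, which is at least as sharp as $K_4$ and needs no enumeration of the $2^\ell$ cuts.

\end{document}
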